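\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}
\def\G{\mathbf{G}}\def\I{\mathbf{I}}\def\R{\mathbf{R}}\def\T{\mathbf{T}}
\def\Z{\mathbf{Z}}\def\bL{\mathbf{L}}\def\bP{\mathbf{P}}\def\bS{\mathbf{S}}
\def\g{\mathbf{g}}\def\s{\mathbf{s}}\def\y{\mathbf{y}}\def\0{\mathbf{0}}
\def\bSi{\boldsymbol{\Sigma}}\def\bth{\boldsymbol{\theta}}
\def\bom{\boldsymbol{\omega}}\def\bga{\boldsymbol{\gamma}}
\def\bxi{\boldsymbol{\xi}}\def\E{\mathbb{E}}
\def\Re{\mathrm{Re}}\def\Im{\mathrm{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{One-Bit Covariance Reconstruction for Coherent Sources: How Much Can Non-zero Thresholds Help?}
\author{Claude}
\date{Autonomous unpublished manuscript}

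\begin{document}
\maketitle

\begin{abstract}
Non-zero thresholds let a one-bit receiver measure the diagonal of a covariance matrix, which the arcsine law normalizes away. Xiao et al.\ proposed a time-varying threshold for this purpose and applied it to direction finding of coherent sources. We determine how much any threshold design, even one that adapts to past snapshots, can gain in that application. We consider $K$ Gaussian sources whose covariance matrix has rank $r$, received in white Gaussian noise by a uniform linear array of $M\ge K+2$ sensors. For almost every source configuration, we find the local minimax mean squared error at high signal-to-noise ratio (SNR). The result holds for all sample sizes and threshold amplitudes, up to constants that depend on the configuration. If $(2r+1)K\le(2r-1)M+1$, zero thresholds are already optimal up to a constant. Above this boundary, and up to the identifiability limit of unquantized data, the best thresholds reduce the required number of snapshots by a factor of order SNR for $r=1$ and $\mathrm{SNR}^2$ for $r\ge2$. Two threshold levels suffice for this gain.
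\end{abstract}

\section{Introduction}

One-bit arrays commonly estimate directions of arrival (DOAs) from a covariance matrix reconstructed from sign bits. With zero thresholds, the arcsine law~\cite{Vleck} returns the correlation matrix. For uncorrelated sources all sensors receive the same power, so only a common scale is lost. Bar-Shalom and Weiss~\cite{Shalom} developed this approach. Sedighi et al.~\cite{Sedighi} analyzed its identifiability and accuracy for uncorrelated sources on sparse arrays.

Coherent sources interfere, and the power then varies from sensor to sensor. These powers can be measured with a constant non-zero threshold~\cite{Liu} or a random one~\cite{Eamaz}. Xiao et al.~\cite{Xiao} showed that different covariance entries favor different thresholds and proposed a known staircase of levels. They demonstrated it on three coherent sources and six antennas.

This leaves open whether a better threshold sequence could do much more, and whether the DOAs need the powers at all. Existing non-asymptotic results do not decide either point. Those in~\cite{DMR,DLM} give guarantees for particular quantizers. The recent minimax lower bound in~\cite{Cheng} is inherited from unquantized data and concerns Toeplitz matrices, whose diagonal is constant. The second question is related to blind gain calibration, which has been analyzed for uncorrelated sources~\cite{Eldar} and for known subspaces or finite dictionaries~\cite{Li}. Coherent sources at unknown continuous angles fit neither model.

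In this paper, we answer both questions for uniform linear arrays with at least two more sensors than sources. The results concern Gaussian signals in white noise at high signal-to-noise ratio (SNR), near almost every source configuration. Our contributions are the following.
\begin{enumerate}
\item We find the exact number of sources up to which the noise-free correlation matrix locally determines the DOAs, for every rank of the source covariance. This is the zero-threshold counterpart of the generic bound of Wax and Ziskind~\cite{Wax}.
\item We prove lower bounds on the mean squared error (MSE) for all estimators and all threshold designs, including random, channel-dependent and adaptive ones.
\item We attain these bounds up to constants. One estimator uses a two-level staircase. Another recovers the power ratios with zero thresholds, using the white noise as a reference.
\end{enumerate}

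Section II formulates the problem and states the main theorem. Sections III and IV prove its lower and upper bounds. Section V gives examples, including the array of~\cite{Xiao}.

\subsection*{Notation}
Matrices and vectors are bold, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\imath^2=-1$. The standard normal density and tail are $\varphi$ and $Q$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c,C$ may depend on the dimensions and the set of source configurations. They never depend on the sample size, the noise level or the thresholds.

\section{Preliminaries}

\subsection{Problem Formulation}
Let $1\le r\le K\le M-2$ be known and put $n=M-K$. Sensors are indexed by $0\le m<M$ and sources by $0\le k<K$. The snapshots are
\begin{equation}
\y(t)=\B\s(t)+\mathbf{e}(t),\quad \B=\A\G,\quad t=1,\dots,N,
\end{equation}
where $A_{mk}=e^{\imath m\omega_k}$ and $\G\in\mathbb{C}^{K\times r}$. The vectors $\s(t)\sim\mathcal{CN}(\0,\I_r)$ and $\mathbf{e}(t)\sim\mathcal{CN}(\0,\sigma^2\I_M)$ are all independent. The spatial frequencies $\bom$ represent the DOAs, and $r=1$ means full coherence. We call $\bth=(\bom,\G)$ a \emph{configuration}. The signal power is of order one, so the SNR is of order $\sigma^{-2}$. The covariance matrix and its two normalizations are
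\begin{gather}
\bSi=\B\B^H+\sigma^2\I,\\
\bS=\bSi/\Sigma_{00},\qquad C_{ml}=\Sigma_{ml}/\sqrt{\Sigma_{mm}\Sigma_{ll}}.
\end{gather}

The real and imaginary parts of $\y(t)$ form $2M$ real \emph{channels}, collected in $\underline{\y}(t)$. We observe
\begin{equation}
\mathbf{x}(t)=\sign(\underline{\y}(t)-\mathbf{v}(t)),\qquad |v_i(t)|\le V,
\end{equation}
where $V\in[0,\infty]$. A \emph{design} chooses $\mathbf{v}(t)\in\mathbb{R}^{2M}$ as any function of $\mathbf{x}(1),\dots,\mathbf{x}(t-1)$ and an independent random seed, which the estimator may use. Thus $V=0$ is the classical receiver, and $V=\infty$ includes the schemes of~\cite{Liu,Eamaz,Xiao}. For a set $\Theta$ of configurations and a given $\sigma$, the minimax MSE is
\begin{equation}
\mathcal{R}=\inf_{\text{design},\,\hat\bom}\ \sup_{\bth\in\Theta}\E\|\hat\bom-\bom\|^2 .
\end{equation}
Throughout, we put
\begin{equation}
\nu=\min\{V,1\},\qquad \kappa=\min\{r,2\},
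\end{equation}
\begin{equation}
K_1=\frac{(2r-1)M+1}{2r+1},\qquad K_2=\frac{2rM}{2r+1}.
\end{equation}
Note that $K\le K_1$ means $(2r-1)n\ge2K-1$, and $K\le K_2$ means $K\le2rn$.

\subsection{Zero Threshold}
Without noise, zero thresholds cannot distinguish $\B$ from $\D\B$ when $\D$ is positive and diagonal. We therefore ask whether a change of DOAs can imitate a change of sensor gains.

Let $\Z$ be the $n\times M$ banded Toeplitz matrix whose rows are shifts of the coefficient vector of $\prod_k(z-e^{\imath\omega_k})$. For distinct frequencies, its kernel is the range of $\A$. With $\T=\diag(0,\dots,M-1)$, define
\begin{equation}
\Lambda(\bga,\g)=\Z\left[\imath\T\A\diag(\bga)-\diag(\g)\A\right]\G
\end{equation}
for $\bga\in\mathbb{R}^K$ and $\g\in\mathbb{R}^M$. Then $\Lambda(\bga,\g)=\0$ says that, to first order, the frequency change $\bga$ and some change of $\G$ together act as the relative gain change $\g$.

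We say that $\B$ is in \emph{general position} if any $2\kappa$ noise-free channels have a non-singular covariance matrix. A configuration is \emph{generic} if:
\begin{itemize}
\item its frequencies are distinct modulo $2\pi$;
\item $\B$ is in general position and has no zero $r\times r$ minor;
\item the real-linear maps $\Lambda$, $\Lambda(\cdot,\0)$ and $\Lambda(\0,\cdot)$ each have the largest rank that they attain over all configurations.
\end{itemize}

\begin{lemma}\label{lem:rank}
Generic configurations form an open set of full measure. At each of them:
\begin{itemize}
\item[(a)] $\Lambda(\cdot,\0)$ is injective if and only if $K\le K_2$.
\item[(b)] If $K>K_1$, then $\Lambda(\bga,\g)=\0$ has a solution with $\bga\ne\0$.
\item[(c)] If $K\le K_1$, then $\Lambda(\bga,\g)=\0$ implies that $\bga=\0$ and $\g$ is constant.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rank}.
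\end{IEEEproof}

The number $K_2$ is the limit for unquantized data from~\cite{Wax}. A parameter count suggests $K_1$, and part (c) shows that this count is always attained.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $1\le r\le K\le M-2$, and let $\Theta$ be a sufficiently small closed ball centered at a generic configuration. There is $\sigma_0\in(0,1]$ such that, for all $N\ge1$, $0<\sigma\le\sigma_0$ and $0\le V\le\infty$,
\begin{equation}\label{eq:main}
\mathcal{R}\asymp
\begin{cases}
1/N, & K\le K_1,\\[1mm]
\min\Big\{1,\dfrac{1}{N(\nu^2+\sigma^{2\kappa})}\Big\}, & K_1<K\le K_2,\\[2mm]
1, & K>K_2.
\end{cases}
\end{equation}
For $K\le K_2$, the same orders hold for the covariance error $\E\|\hat\bS-\bS\|^2$.
\end{theorem}

In the first case, no design improves on zero thresholds by more than a constant, and none removes the error floor as $\sigma\to0$. In the second case, a small MSE $\varepsilon$ requires on the order of $\sigma^{-2\kappa}/\varepsilon$ snapshots with zero thresholds, and $1/\varepsilon$ with the best ones. Thresholds begin to help when their amplitude exceeds the order $\sigma^\kappa$. For $r\ge2$, this is far below the noise amplitude.

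\section{Performance Analysis of Arbitrary Thresholds}\label{sec:lower}

\subsection{Fisher Information of One Snapshot}
A smooth curve $\B(\eta)$, with $\eta$ in a compact interval, is a \emph{gain curve} if $\B(\eta)=\D(\eta)\B_0$ with $\D(\eta)$ positive and diagonal. Along such a curve, $\C$ moves at speed $\mathcal{O}(\sigma^2)$. This alone does not bound the information, because a design can create rare bit patterns whose probabilities are very sensitive to $\C$. The next lemma controls all $2^{2M}$ patterns, uniformly in the thresholds.

\begin{lemma}\label{lem:info}
Let $\B(\eta)$ be a smooth curve in general position on a compact interval, and let $0<\sigma\le1$. For every threshold vector with entries bounded by $V$, the Fisher information $J$ of one quantized snapshot about $\eta$ satisfies $J\lesssim1$. On a gain curve,
\begin{equation}\label{eq:info}
J\lesssim\nu^2+\sigma^{2\kappa}.
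\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:info}.
\end{IEEEproof}

\subsection{Lower Bounds on the MSE}
Suppose that a curve in $\Theta$ is parametrized by one of its frequencies, $\eta=\omega_k$, on an interval of length $\ell$. Suppose also that $J\le J_0$ along it for all admissible thresholds. Given the seed, the score of the whole record is a sum of $N$ martingale differences, each of conditional variance at most $J_0$. Its Fisher information is thus at most $NJ_0$.

The van Trees inequality~\cite{Gill} bounds the Bayes MSE of any estimator from below by the reciprocal of the mean Fisher information plus that of the prior. With the squared-cosine prior on the interval, it gives
\begin{equation}\label{eq:vt}
\mathcal{R}\ge(NJ_0+4\pi^2/\ell^2)^{-1}.
\end{equation}
Varying a single frequency and using $J\lesssim1$ proves the lower bound in the first case of \eqref{eq:main}.

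For the second case, consider $\Phi(\bth,\g)=e^{-\diag(\g)}\A\G$. Up to the invertible factor $e^{-\diag(\g)}$, its differential is
\begin{equation}
(\bga,\dot\G,\dot\g)\mapsto
\imath\T\A\diag(\bga)\G-\diag(\dot\g)\A\G+\A\dot\G .
\end{equation}
Its rank is $2Kr+\operatorname{rank}\Lambda$, which is constant near the center $\bth_0$ of $\Theta$. By the constant rank theorem, the level set of $\Phi$ through $(\bth_0,\0)$ is locally a manifold whose tangent space is the kernel of this differential. By Lemma~\ref{lem:rank}(b), the manifold contains a curve along which some $\omega_k$ has non-zero derivative. This is a gain curve, so \eqref{eq:info} and \eqref{eq:vt} give the required bound.

For $K>K_2$, repeat the argument with $\g$ fixed at $\0$ and use Lemma~\ref{lem:rank}(a). Now $\B$ is constant along the curve, so $J_0=0$ and $\mathcal{R}\gtrsim1$. The bound $\mathcal{R}\lesssim1$ always holds because $\Theta$ is bounded.

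\section{Proposed Covariance Recovery Scheme}

We remove the common scale by using the parameter
\begin{equation}
\bxi=(\bom,\bP,\varsigma),\quad \bP=\frac{\G\G^H}{\|\G\|^2},\quad \varsigma=\frac{\sigma^2}{\|\G\|^2}.
\end{equation}
Let $\Xi$ be the compact set of its values for $\bth\in\Theta$ and $0\le\sigma\le\sigma_0$. Both $\bS$ and $\C$ are smooth functions of $\bxi$.

\begin{lemma}\label{lem:stable}
Let $\Theta$ and $\sigma_0$ be small enough. If $K\le K_2$, then $\|\bS(\bxi)-\bS(\bxi')\|\asymp\|\bxi-\bxi'\|$ on $\Xi$. If $K\le K_1$, the same holds with $\C$ in place of $\bS$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stable}.
\end{IEEEproof}

Hence, for $K\le K_2$, minimizing $\|\bS(\bxi)-\hat\bS\|$ over $\Xi$ turns any $\hat\bS$ into an estimate with $\|\hat\bxi-\bxi\|\lesssim\|\hat\bS-\bS\|$. The lower bounds of Section~\ref{sec:lower} therefore apply to $\bS$, and it suffices to prove the upper bounds for $\bS$. None of the estimators below uses the value of $\sigma$.

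\subsection{Non-Diagonal Entries}
Set the thresholds to zero. For $m\ne l$, let $a,b,b'$ be the signs of $\Re\,y_m$, $\Im\,y_m$ and $\Re\,y_l$. The arcsine law gives
\begin{equation}\label{eq:arcsine}
C_{ml}=\sin\left(\tfrac{\pi}{2}\E[ab']\right)+\imath\sin\left(\tfrac{\pi}{2}\E[bb']\right).
\end{equation}
Substituting sample means yields $\E\|\hat\C-\C\|^2\lesssim1/N$. If $K\le K_1$, we minimize $\|\C(\bxi)-\hat\C\|$ over $\Xi$ and return $\bS(\hat\bxi)$. Lemma~\ref{lem:stable} then proves the first case of \eqref{eq:main}.

For $K_1<K\le K_2$, we also estimate the power ratios $h_m=\Sigma_{mm}/\Sigma_{00}$. They lie in a known compact subinterval of $(0,\infty)$, to which we clip their estimates. With $\hat S_{ml}=(\hat h_m\hat h_l)^{1/2}\hat C_{ml}$,
\begin{equation}\label{eq:assemble}
\|\hat\bS-\bS\|\lesssim\|\hat\C-\C\|+\max_m|\hat h_m-h_m|.
\end{equation}
We will use the following bound. If $\alpha,\beta>0$ and $\alpha/\beta$ lies in a known bounded interval, then
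\begin{equation}\label{eq:ratio}
\big|\operatorname{clip}(\hat\alpha/\hat\beta)-\alpha/\beta\big|
\lesssim(|\hat\alpha-\alpha|+|\hat\beta-\beta|)/\beta .
\end{equation}
This is direct when $|\hat\beta-\beta|\le\beta/2$. Otherwise the right side exceeds $1/2$ and the left side is bounded. Undefined quotients are assigned any value in the clipping interval.

\subsection{Diagonal Entries From a Two-Level Threshold}
Use threshold zero for half of the snapshots, to obtain $\hat\C$, and $\nu>0$ for the rest. In the second half, $\Re\,y_m$ exceeds the threshold with probability $Q(\tau_m)$, where $\tau_m=\nu\sqrt{2/\Sigma_{mm}}\asymp\nu$. These probabilities lie in a fixed compact subinterval of $(0,1)$. Inverting the clipped frequencies as in~\cite{Liu} therefore gives $\E(\hat\tau_m-\tau_m)^2\lesssim1/N$. Since $\sqrt{h_m}=\tau_0/\tau_m$, \eqref{eq:assemble} and \eqref{eq:ratio} yield
\begin{equation}\label{eq:up1}
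\E\|\hat\bS-\bS\|^2\lesssim1/(N\nu^2).
\end{equation}

\subsection{Diagonal Entries From Zero Thresholds}\label{sec:noise}
Let $w_m=\sigma^2/\Sigma_{mm}\asymp\sigma^2$ be the noise fraction of sensor $m$. Because the noise is white, $h_m=w_0/w_m$.

The inequalities $K>K_1$ and $n\ge2$ imply $2r\le K$, and hence $M\ge2r+1$. We can thus choose disjoint sets $\mathcal{I},\mathcal{J}$ of $r$ sensors, neither containing $m$. The matrix $\C-\diag(\mathbf{w})$ equals $\tilde\B\tilde\B^H$, where $\tilde\B$ is $\B$ with rescaled rows. Its $r\times r$ row blocks are invertible, so
\begin{equation}\label{eq:factor}
w_m=1-\C_{m\mathcal{J}}\C_{\mathcal{I}\mathcal{J}}^{-1}\C_{\mathcal{I}m}.
\end{equation}
This is a classical identity of factor analysis~\cite{Anderson}. Its right side is Lipschitz within a fixed distance of the true $\C$. Substituting $\hat\C$, taking the real part and clipping to $[0,1]$ gives $|\hat w_m-w_m|\lesssim\|\hat\C-\C\|$. For $r\ge2$, \eqref{eq:assemble} and \eqref{eq:ratio} now give
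\begin{equation}\label{eq:up2}
\E\|\hat\bS-\bS\|^2\lesssim1/(N\sigma^{2\kappa}).
\end{equation}

For $r=1$, we must gain another factor $\sigma^2$. It comes from a product form of the arcsine law.

\begin{lemma}\label{lem:product}
With $a,b,b'$ as in \eqref{eq:arcsine}, let $p=\Pr\{b'=a\mid a=b\}$ and $q=\Pr\{b'=a\mid a\ne b\}$. Then
\begin{equation}
u_{ml}:=1-|C_{ml}|^2=\sin(\pi p)\sin(\pi q).
\end{equation}
Let $\hat u_{ml}$ use the empirical conditional frequencies, which exist on an event $\mathcal{E}$ of probability $1-2^{1-N}$. Then
\begin{equation}
\E\left[(\hat u_{ml}-u_{ml})^2\,1_{\mathcal{E}}\right]\lesssim u_{ml}/N .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:product}.
\end{IEEEproof}

For $r=1$ we have $1-u_{ml}=(1-w_m)(1-w_l)$, so $u_{ml}\lesssim\sigma^2$. For distinct $m,l,j$,
\begin{equation}
w_m=1-\sqrt{(1-u_{ml})(1-u_{mj})/(1-u_{lj})}.
\end{equation}
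Take $\sigma_0$ so small that all $u_{ml}\le1/2$, and substitute the estimates clipped to $[0,1/2]$. Off an event of probability $\mathcal{O}(2^{-N})$, this estimates $w_m$ with MSE $\mathcal{O}(\sigma^2/N)$. On that event the error in $\hat\bS$ is bounded. Thus \eqref{eq:up2} also holds for $r=1$.

The better of \eqref{eq:up1} and \eqref{eq:up2} gives the second case of \eqref{eq:main}. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Large Sets of Configurations}
A small ball excludes distant ambiguities. When $M\ge2K$, it can be replaced by a much larger set.

\begin{corollary}
Let $M\ge\max\{2K,2r+1,K+2\}$. Let $\Theta$ be any compact set of generic configurations with non-empty interior, on which $-\pi<\omega_0<\dots<\omega_{K-1}<\pi$. For sufficiently small $\sigma$, the second case of \eqref{eq:main} holds unchanged. In the first case, for every $V\ge0$,
\begin{equation}
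1/N\lesssim\mathcal{R}\lesssim1/N+\exp(-cN\sigma^{2\kappa}).
\end{equation}
\end{corollary}
\begin{IEEEproof}
The lower bounds follow by restriction to a small ball. For the upper bounds, note that $K\le K_2$, so no row of $\G$ vanishes by Lemma~\ref{lem:rank}(a). Subtracting the smallest eigenvalue from $\bS$ gives a multiple of $\A\bP\A^H$. Any $2K$ distinct steering vectors are independent, so $\bS$ determines $\bxi$. By Lemma~\ref{lem:stable} and compactness, the inverse map is Lipschitz on $\bS(\Xi)$. The bounds \eqref{eq:up1} and \eqref{eq:up2} hold uniformly on $\Theta$, which settles the second case.

In the first case, apply the estimator of Section~\ref{sec:noise} to disjoint batches of $\lceil C\sigma^{-2\kappa}\rceil$ snapshots. For large $C$, each batch locates $\bxi$ within a prescribed small distance with probability at least $3/4$. The coordinatewise median does so, up to a constant factor, except with probability $\mathcal{O}(e^{-cN\sigma^{2\kappa}})$. Then fit $\hat\C$ over a small neighborhood of this median, where Lemma~\ref{lem:stable} applies with uniform constants.
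\end{IEEEproof}

\section{Examples}

\subsection{Three Sources and Six Antennas}
The DOA experiment in~\cite{Xiao} has $M=6$ and $K=3$. For fully coherent sources, $K_1=7/3$ and $K_2=4$. Near a generic configuration of this size, non-zero thresholds can therefore save a factor of order SNR in snapshots, and no design can save more. With eight antennas, $K_1=3$ and the saving is bounded by a constant. It is also bounded with six antennas if the source covariance has rank two or three. Table~\ref{tab} lists other array sizes.

\begin{table}[!t]
\centering
\caption{Source numbers $K$ with $K_1<K\le K_2$}\label{tab}
\begin{tabular}{cccccc}
\toprule
$r$ & Gain & $M=6$ & $M=8$ & $M=16$ & $M=32$\\
\midrule
1 & SNR & 3--4 & 4--5 & 6--10 & 12--21\\
2 & $\mathrm{SNR}^2$ & 4 & 6 & 10--12 & 20--25\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Two Coherent Sources of Equal Power}
Genericity cannot be dropped from the first case of \eqref{eq:main}. Take frequencies $\bar\omega\mp\Delta$ and $\G=[e^{-\imath\phi},e^{\imath\phi}]^T$, so that
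\begin{equation}
B_m=2e^{\imath m\bar\omega}\cos(m\Delta+\phi).
\end{equation}
Suppose that no cosine vanishes and that $l\bar\omega\notin\frac{\pi}{2}\mathbb{Z}$ for $0<l<M$. Then $\B$ is in general position, and varying $\Delta$ slightly traces a gain curve. By \eqref{eq:info} and \eqref{eq:vt}, zero thresholds have minimax MSE $\gtrsim\min\{1,1/(N\sigma^2)\}$ near this configuration, for every fixed $M$.

\section{Conclusion}
Near generic configurations at high SNR, the gain available from non-zero thresholds is decided by the numbers of sensors and sources and by the source rank. It is bounded up to $K_1$ sources. Beyond that, and up to $K_2$, it is of order SNR or $\mathrm{SNR}^2$. A two-level staircase attains the optimal order, so further threshold optimization can improve only the constants. We have not determined those constants or their growth with $M$, and the case $M=K+1$ is not covered.

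\appendices

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

\subsection{Genericity}
Each requirement for genericity says that some real-analytic function of $\bth$ is non-zero. It suffices to check that none of these functions vanishes identically. For the ranks, this holds by definition. For the minors of $\B$, take $\G=[\I_r,\0]^T$, which gives generalized Vandermonde determinants.

For general position with $r=1$, take $\G=[1,0,\dots,0]^T$. The channels are projections of a planar vector on the directions $-m\omega_0$ and $\pi/2-m\omega_0$. These are pairwise non-parallel for almost every $\omega_0$.

For $r\ge2$, choose $\G$ so that sensor $m$ receives $z_0^ms_0+z_1^ms_1$, where $z_k=e^{\imath\omega_k}$. In the coordinates $(s_0,\bar s_0,s_1,\bar s_1)$, a channel is proportional to the row
\begin{equation}
(\chi z_0^m,\ \bar\chi z_0^{-m},\ \chi z_1^m,\ \bar\chi z_1^{-m}),\qquad \chi\in\{1,-\imath\}.
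\end{equation}
If four channels come from sensors $m_1<m_2<m_3<m_4$, the monomial $z_0^{m_4-m_1}z_1^{m_3-m_2}$ occurs exactly once in their determinant. Otherwise, two of them belong to one sensor $m$. On the plane where these two vanish, sensor $m+l$ receives
\begin{equation}
2\imath\sin\big(l(\omega_0-\omega_1)/2\big)\,e^{\imath l(\omega_0+\omega_1)/2}\,z_0^ms_0 .
\end{equation}
The other two channels are then independent on this plane for almost all frequencies, as for $r=1$.

\subsection{Reduction to Equally Spaced Frequencies}
Generic ranks are maximal, so one configuration suffices to bound a generic kernel dimension from above. Take $e^{\imath\omega_k}=\zeta^k$, where $|\zeta|=1$ and $\zeta$ is not a root of unity.

Append to $\Lambda=\0$ the equations with conjugated coefficients, and allow complex unknowns. The complex dimension of the solution space equals the real dimension of $\ker\Lambda$. The minors of this system are polynomials in $\G$ and $\bar\G$. Such a polynomial vanishes for all $\G$ only if it is the zero polynomial, so we may choose $\G$ and $\bar\G$ independently.

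We thus have $2r$ free columns $\boldsymbol{\alpha}\in\mathbb{C}^K$, of which $r$ carry the sign $\epsilon=+1$ and $r$ carry $\epsilon=-1$. With $\mu_k=\imath\gamma_k$, each column imposes
\begin{equation}\label{eq:column}
\sum_k\alpha_k(g_m-\epsilon\mu_km)\zeta^{\epsilon km}\in
\operatorname{span}\{\zeta^{\epsilon km}:0\le k<K\},
\end{equation}
where all terms are sequences in $m=0,\dots,M-1$. We use the non-singularity of confluent Vandermonde matrices in the following form.

\smallskip
\noindent(V) If $I'\subseteq I\subset\mathbb{Z}$ and $|I|+|I'|\le M$, the sequences $\zeta^{jm}$ for $j\in I$ and $m\zeta^{jm}$ for $j\in I'$ are linearly independent.
\smallskip

If $K\le2rn$, split the sources into $2r$ groups of at most $n$, and let the columns be their indicator vectors. For $\g=\0$, (V) forces all $\mu_k=0$. If $K>2rn$, the domain of $\Lambda(\cdot,\0)$ has larger dimension than its codomain. This proves (a).

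For the other parts, we assign to column $a$, with sign $\epsilon_a$, a source $k_a$ called its \emph{leader}. Its \emph{offset} is $o_a=k_a$ if $\epsilon_a=+1$, and $o_a=K-1-k_a$ otherwise. Then
\begin{align}
I_a&:=\{\epsilon_a(k-k_a):0\le k<K\}\nonumber\\
&\phantom{:}=\{-o_a,\dots,K-1-o_a\}.
\end{align}
Number the columns $a=1,\dots,2r$ by non-decreasing offset, and let $d_a=o_{a+1}-o_a$. Note that $|I_a\cup I_{a+1}|=K+d_a$.

\subsection{Proof of (b)}
Choose the leaders so that $o_a=\min\{(a-1)n,K-1\}$, and let each column be the indicator of its leader. For $\bga=\0$, \eqref{eq:column} says that $\g$ is a combination of the sequences $\zeta^{jm}$, $j\in I_a$, for each $a$. Since $d_a\le n$, (V) shows that consecutive expansions coincide. They are therefore supported on $\bigcap_aI_a$, and generically
\begin{equation}
\dim\ker\Lambda(\0,\cdot)\le\max\{K-(2r-1)n,\,1\}.
\end{equation}
On the other hand,
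\begin{equation}
\dim\ker\Lambda\ge K+M-2rn=2K-(2r-1)n .
\end{equation}
For $K>K_1$ the latter number is at least $2$, so it exceeds the former bound. Some kernel vector has $\bga\ne\0$.

\subsection{Proof of (c)}
Assume $(2r-1)n\ge2K-1$. We first choose leaders such that:
\begin{itemize}
\item[(i)] source $0$ leads a column of each sign;
\item[(ii)] there are $\min\{K,2r-1\}$ distinct leaders;
\item[(iii)] $d_a\le n-1$ for all $a$.
\end{itemize}
Property (i) gives $o_1=0$ and $o_{2r}=K-1$. For $K=1$, let source $0$ lead both columns.

Suppose $2\le K\le2r-1$. Split $\{1,\dots,K-2\}$ into two sets, each invariant under $k\mapsto K-1-k$, whose sizes differ by at most two. Add $K-1$ to a smallest one. Both sets now have at most $r-1$ elements. Use one for each sign, and let source $0$ lead all remaining columns. Every source is a leader and every offset occurs, so $d_a\le1\le n-1$.

Suppose instead that $K\ge2r$, which forces $n\ge3$. The even number $d=2\lfloor(n-1)/2\rfloor$ satisfies $n/2\le d\le n-1$. Besides source $0$, take the leaders $jd$ for sign $+1$ and $jd-1$ for sign $-1$, where $1\le j<r$. These are distinct by parity. Replace any that exceed $K-1$ by distinct unused sources.

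If a replacement is needed, the unreplaced offsets of that sign, together with $0$ and $K-1$, already have gaps at most $d$. Otherwise, a gap larger than $d$ can lie only between $(r-1)d$ and $K-(r-1)d$. Its length is at most
\begin{equation}
K-(r-1)n\le(n+1)/2\le n-1 .
\end{equation}
This establishes (i)--(iii).

Next, partition the non-leaders into groups $\Gamma_a$ with $|\Gamma_a|\le n-1-d_a$ for $a<2r$, and $\Gamma_{2r}=\emptyset$. This is possible by (ii) and (iii), because
\begin{align}
\sum_{a<2r}(n-1-d_a)&=(2r-1)(n-1)-(K-1)\nonumber\\
&\ge K-(2r-1).
\end{align}
Let column $a$ have entry $1$ at its leader, $\delta$ on $\Gamma_a$, and $0$ elsewhere. Replace the unknown $\mu_k$ by $\mu_k/\delta$ for each non-leader. As $\delta\to0$, \eqref{eq:column} tends to the condition
\begin{multline}\label{eq:limit}
g_m-\epsilon_a\mu_{k_a}m-\epsilon_a\sum_{k\in\Gamma_a}\mu_km\zeta^{\epsilon_a(k-k_a)m}\\
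=\sum_{j\in I_a}c_{aj}\zeta^{jm}
\end{multline}
for some coefficients $c_{aj}$, which we extend by zero outside $I_a$. Rank is lower semicontinuous, so it suffices to show that this limiting system has a one-dimensional solution space.

Proceed from $a=2r-1$ down to $1$, knowing at each step that $\mu_k=0$ on $\Gamma_{a+1}$. Subtract equations $a$ and $a+1$ in \eqref{eq:limit}. The difference involves $K+d_a$ exponentials, the sequence $m$, and $|\Gamma_a|$ sequences $m\zeta^{jm}$ with distinct $j\in I_a\setminus\{0\}$. There are at most $M$ terms, so (V) gives
\begin{gather}
\mu_k=0\quad(k\in\Gamma_a),\nonumber\\
\epsilon_a\mu_{k_a}=\epsilon_{a+1}\mu_{k_{a+1}},\qquad c_{aj}=c_{a+1,j}.
\end{gather}
By (i), the common value of $\epsilon_a\mu_{k_a}$ equals both $\mu_0$ and $-\mu_0$. Hence all $\mu_k$ vanish. The common coefficients $c_{aj}$ are supported on $I_1\cap I_{2r}=\{0\}$, so $\g$ is constant. The generic kernel thus has dimension at most one. It always contains the pairs $(\0,\g)$ with constant $\g$, which proves (c).

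\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Fix a bit pattern. After standardizing the channels and changing their signs, its probability is
\begin{equation}
p=\Pr\{Y_i\ge\tau_i\text{ for all }i\}>0,\qquad \mathbf{Y}\sim\mathcal{N}(\0,\R),
\end{equation}
where $|\tau_i|\lesssim V$. Up to sign, the entries of $\R$ are real and imaginary parts of those of $\C$. We have $\R\succeq c\sigma^2\I$. By general position and compactness, all principal submatrices of order $2\kappa$ have eigenvalues at least $c$.

There are finitely many patterns, so it suffices to bound $\dot p^2/p$, where the dot denotes $d/d\eta$. Writing $\partial_i=\partial/\partial\tau_i$, Price's theorem~\cite{Price} states that $\partial p/\partial R_{ij}=\partial_i\partial_jp$ for $i\ne j$. Hence
\begin{equation}\label{eq:price}
\dot p=\sum_i\dot\tau_i\,\partial_ip+\sum_{i<j}\dot R_{ij}\,\partial_i\partial_jp,
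\qquad|\dot\tau_i|\lesssim|\tau_i| .
\end{equation}

\subsection{Threshold Terms}
Let $H(u)=\Pr\{Y_l\ge\tau_l\ \forall l\ne i\mid Y_i=u\}$. Then
\begin{equation}
p=\int_{\tau_i}^\infty\varphi(u)H(u)\,du,\qquad
\partial_ip=-\varphi(\tau_i)H(\tau_i).
\end{equation}
Given $Y_i=u$, each $Y_l$ has mean $R_{li}u$ and variance at least $c$. A union bound over $l$ shows that $H$ is $C$-Lipschitz. On the interval of length $cH(\tau_i)/(1+|\tau_i|)$ starting at $\tau_i$, both $H$ and $\varphi$ keep a fixed fraction of their initial values. Therefore $p\gtrsim\varphi(\tau_i)H(\tau_i)^2/(1+|\tau_i|)$, and
\begin{equation}\label{eq:first}
\frac{(\dot\tau_i\partial_ip)^2}{p}\lesssim\tau_i^2(1+|\tau_i|)\varphi(\tau_i)\lesssim\nu^2 .
\end{equation}

\subsection{Correlation Terms}
Now let $f$ be the density of $(Y_i,Y_j)$, and let $H(\mathbf{u})$ be the probability of the other constraints given $(Y_i,Y_j)=\mathbf{u}$. With $\mathbf{u}_0=(\tau_i,\tau_j)$,
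\begin{equation}
p=\int_{\mathbf{u}\ge\mathbf{u}_0}fH\,d\mathbf{u},\qquad
\partial_i\partial_jp=f(\mathbf{u}_0)H(\mathbf{u}_0).
\end{equation}
We claim that $\sqrt H$ is $C\lambda$-Lipschitz, where $\lambda=1/\sigma$ for $r=1$ and $\lambda=1$ for $r\ge2$. Let $\mathbf{W}$ be the residual of the other channels after regression on $(Y_i,Y_j)$, and put $F(\mathbf{a})=\Pr\{\mathbf{W}\ge\mathbf{a}\}$. Then $H$ is $F$ composed with an affine map of bounded slope. It is enough to show that $\|\nabla F\|^2\lesssim\lambda^2F$.

For $r=1$, the covariance $\boldsymbol{\Omega}$ of $\mathbf{W}$ is a Schur complement of $\R$, so $\boldsymbol{\Omega}\succeq c\sigma^2\I$. Since $\nabla F=-\E[\boldsymbol{\Omega}^{-1}\mathbf{W}1_{\{\mathbf{W}\ge\mathbf{a}\}}]$, the Cauchy--Schwarz inequality gives $\|\nabla F\|^2\le F\tr\boldsymbol{\Omega}^{-1}\lesssim F/\sigma^2$.

For $r\ge2$, any two entries of $\mathbf{W}$ have a uniformly non-singular covariance, because any four channels do. A mixed second derivative of $F$ is a bivariate density times a probability, so it is bounded. A first derivative is minus a univariate density times a conditional probability. That probability is Lipschitz in the conditioning value, as in the previous subsection, so the pure second derivatives are bounded too. Thus
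\begin{equation}
0\le F(\mathbf{a}+\mathbf{z})\le F(\mathbf{a})+\mathbf{z}^T\nabla F(\mathbf{a})+C\|\mathbf{z}\|^2
\end{equation}
for all $\mathbf{z}$. Minimizing over $\mathbf{z}$ gives Glaeser's inequality~\cite{Glaeser}, $\|\nabla F\|^2\le4CF$. The claim follows.

Consider the square with lower corner $\mathbf{u}_0$ and side $c\sqrt{H(\mathbf{u}_0)}/[\lambda(1+\|\mathbf{u}_0\|)]$. On it, $f$ and $H$ keep a fixed fraction of their values at $\mathbf{u}_0$. Integrating over this square bounds $p$ from below, and we obtain
\begin{equation}\label{eq:second}
\frac{(\partial_i\partial_jp)^2}{p}\lesssim\lambda^2(1+\|\mathbf{u}_0\|)^2f(\mathbf{u}_0)\lesssim\lambda^2 .
\end{equation}
For $r\ge2$, \eqref{eq:price}, \eqref{eq:first} and \eqref{eq:second} give $J\lesssim1$.

For $m\ne l$, write
\begin{equation}\label{eq:split}
C_{ml}=C^0_{ml}\sqrt{(1-w_m)(1-w_l)},
\end{equation}
where $\C^0$ is the noise-free correlation matrix and $w_m=\sigma^2/\Sigma_{mm}$. On any of our curves, $\dot w_m=\mathcal{O}(\sigma^2)$. On a gain curve $\C^0$ is constant, so $\dot\R=\mathcal{O}(\sigma^2)$ and $J\lesssim\nu^2+\lambda^2\sigma^4$. This is \eqref{eq:info}.

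\subsection{Phase Terms for $r=1$}
It remains to prove $J\lesssim1$ on a general curve when $r=1$. The contributions of the $\tau_i$ and $w_m$ have been bounded, so only the phases in $\C^0$ remain. Using $w_i$ for the noise fraction of channel $i$, write
\begin{equation}
Y_i=\sqrt{1-w_i}\,(s_1\cos\psi_i+s_2\sin\psi_i)+\sqrt{w_i}\,e_i
\end{equation}
with independent standard normal $s_1,s_2,e_i$. We have $|\dot\psi_i|\lesssim1$, and general position gives $|\sin(\psi_i-\psi_l)|\ge c$ for $l\ne i$.

Given the $e_i$, the bit pattern occurs when $\s=(s_1,s_2)$ lies in a convex polygon, possibly empty or unbounded. Let $P$ be its Gaussian measure, so that $p=\E[P]$. Rotating the $i$th boundary line shows that
\begin{equation}
|\partial P/\partial\psi_i|\lesssim\int_{\text{edge }i}\|\s\|e^{-\|\s\|^2/2}\,d\ell .
\end{equation}
Cut this edge at the integer points of its line, measured from the point nearest the origin. The pieces have lengths $\ell_j\le1$ and midpoints $\s_j$ with $\|\s_j\|\ge|j|-1$, where $j\in\mathbb{Z}$.

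Every other constraint is given by an affine function with unit gradient. This function is non-negative on piece $j$ and has slope at least $c$ in modulus along it, so it is at least $c\ell_j/2$ at $\s_j$. The polygon therefore contains disjoint half-discs of radii $c\ell_j/2$ centered at the $\s_j$. With $\varrho_j=\|\s_j\|$, it follows that
\begin{align}
|\partial P/\partial\psi_i|&\lesssim\sum_j\ell_j(1+\varrho_j)e^{-\varrho_j^2/2+\varrho_j/2},\\
P&\gtrsim\sum_j\ell_j^2e^{-\varrho_j^2/2-\varrho_j/2}.
\end{align}
By the Cauchy--Schwarz inequality,
\begin{equation}
(\partial P/\partial\psi_i)^2\lesssim P\sum_j(1+\varrho_j)^2e^{-\varrho_j^2/2+3\varrho_j/2}\lesssim P .
\end{equation}
The derivative is thus bounded, and we may differentiate under the expectation. Jensen's inequality gives $(\partial p/\partial\psi_i)^2\lesssim p$, as required.

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

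The positive semidefinite matrices $\bP$ of rank $r$ and trace one form a smooth manifold. The maps $\bS$ and $\C$ extend smoothly to small negative $\varsigma$. A smooth map with injective differential at a point is bi-Lipschitz near it, so we need only check injectivity at the center of $\Theta$ with $\varsigma=0$.

Normalize $\|\G\|=1$ and put $\bL=\B\B^H$. A tangent vector $(\bga,\dot\bP,\dot\varsigma)$ has $\dot\bP=\dot\G\G^H+\G\dot\G^H$ for some $\dot\G$, and
\begin{equation}
\dot\bL=\dot\B\B^H+\B\dot\B^H,\quad
\dot\B=\imath\T\A\diag(\bga)\G+\A\dot\G .
\end{equation}
If $\dot\C=\0$, then for some real $\g$,
\begin{equation}\label{eq:tangent}
\dot\bL+\dot\varsigma\I=\diag(\g)\bL+\bL\diag(\g).
\end{equation}
If $\dot\bS=\0$, the same equation holds with constant $\g$.

Since $\Z\B=\0$, multiplying \eqref{eq:tangent} by $\Z$ on the left and $\Z^H$ on the right gives $\dot\varsigma=0$. Multiplying only on the left then gives $\Lambda(\bga,\g)\B^H=\0$, so $\Lambda(\bga,\g)=\0$. For $\C$, apply Lemma~\ref{lem:rank}(c). For $\bS$, apply Lemma~\ref{lem:rank}(a), noting that $\Lambda(\0,\g)=\0$ for constant $\g$. In either case $\bga=\0$ and $\g$ is constant. Now \eqref{eq:tangent} gives $\dot\bP=2g_0\bP$, and $\tr\dot\bP=0$ forces $\dot\bP=\0$.

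\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

By circularity, $a$ and $b$ are independent fair signs. Put $\alpha=\E[ab']$ and $\beta=\E[bb']$. The events $a=b=b'$ and $a=b'\ne b$ have indicators $(1+ab+ab'+bb')/4$ and $(1-ab+ab'-bb')/4$. Hence $p=(1+\alpha+\beta)/2$ and $q=(1+\alpha-\beta)/2$. It follows that
\begin{align}
\sin(\pi p)\sin(\pi q)&=\tfrac12(\cos\pi\alpha+\cos\pi\beta)\nonumber\\
&=1-\sin^2\tfrac{\pi\alpha}{2}-\sin^2\tfrac{\pi\beta}{2},
\end{align}
which equals $u_{ml}$ by \eqref{eq:arcsine}.

Condition on which snapshots have $a=b$, and let the two classes have sizes $N_1,N_2\ge1$. Then $\hat p$ and $\hat q$ are independent binomial proportions. Put $X=\sin\pi p$ and $X'=\sin\pi q$, and let $\delta,\delta'$ be the errors in their estimates. Since $\sin\pi p\ge\pi p(1-p)$,
\begin{equation}
\E[\delta^2]\le\pi^2p(1-p)/N_1\le\pi X/N_1,
\end{equation}
and likewise $\E[\delta'^2]\le\pi X'/N_2$. The error in $\hat u_{ml}$ is $X'\delta+X\delta'+\delta\delta'$. Its conditional second moment is therefore $\mathcal{O}(XX'(1/N_1+1/N_2))$. Finally, $N_i$ is binomial with parameters $N$ and $1/2$, so
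\begin{equation}
\E\big[1_{\{N_i\ge1\}}/N_i\big]\le2\,\E[1/(N_i+1)]\le4/(N+1).
\end{equation}
Averaging over the classes proves the lemma.

\end{document}
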